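# The Exploration Policy of Greedy Q-Learning: Central Paths and Parallel Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Singh studied Q-learning on experience supplied by an ideal parallel sampler. We ask what happens when Q-learning supplies its own experience, acting greedily on optimistic initial values with no bonuses and no random actions. Which exploration policy results, and how does it compare with the ideal?

We show that in any communicating MDP, if the constant step size is small and the discount factor is close or equal to one, the state-action frequencies of greedy Q-learning follow the *central path* of the MDP's average-reward linear program. The constants in this result depend on the MDP. When rewards are ignored, the path reduces to a single distribution, the analytic center.

We then give two comparisons with parallel sampling, for $N$ states, $A$ actions and diameter $D$. First, undiscounted greedy Q-learning with a unit step cost and a step size tuned to $D$ simulates $m$ calls to the sampler in $\widetilde O(NAD(m+D))$ steps. Second, the fixed policy given by the analytic center lets an indirect algorithm come within $\epsilon$ of the optimal reward per step after $\widetilde O(NAD/\epsilon^2)$ steps. Up to logarithms, this is what the sampler itself needs in the worst case. Greedy Q-learning attains the same rate once the trajectory is long enough, with a threshold that depends on the MDP.

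## 1 Introduction

Kearns and Singh [1] divided reinforcement learning into two tasks. An exploration policy produces experience, and a learning algorithm consumes it. Their ideal producer is a subroutine $\mathrm{PS}(M)$ that samples every state-action pair once per call, and a real policy is charged for the time it takes to imitate $\mathrm{PS}(M)$. In practice, however, Q-learning [2] is often its own producer: the initial values are set too high, and the agent takes whichever action looks best [3]. This rule is an exploration policy, and it is natural to ask which one it is and what it should be charged.

Little seems to be known about this question. In deterministic domains, Koenig and Simmons [4] bound the time greedy Q-learning takes to reach a goal, and related local rules traverse the edges of an undirected graph equally often [5]. In stochastic MDPs, Even-Dar and Mansour [6] show that sufficiently large initial values lead to a near-optimal policy, while sharp finite-sample results add bonuses to the update [7]. We know of no earlier description of where greedy Q-learning spends its transitions in a general MDP.

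In this paper we give such a description for small step sizes and long horizons. In this regime greedy Q-learning behaves as an interior-point method, whose barrier parameter is set by the optimism remaining in its values. The resulting frequencies can be far from the uniform ones of $\mathrm{PS}(M)$. Nevertheless, we show that while the optimism is large, they support the same worst-case rate of learning.

## 2 Basics of Communicating MDPs

Let $M$ have $N\ge2$ states, $A$ actions and rewards $R(z)\in[0,1]$. The letter $z$ denotes a state-action pair, and $i$ always denotes its state. We write $P_z(j)$ for the transition probabilities, $P_zV=\sum_jP_z(j)V(j)$, and $\mathrm{sp}(V)=\max V-\min V$.

Let $D_y(x)$ be the least expected time in which a policy can reach $y$ from $x$. We call such a policy a *fastest route*. Throughout, $M$ is *communicating*, meaning that its diameter $D=\max_{x,y}D_y(x)$ is finite.

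A *flow* is a probability distribution $d$ on pairs with $\sum_zd(z)P_z(j)=\sum_ad(j,a)$ for every $j$. Equivalently, $\sum_zd(z)(V(i)-P_zV)=0$ for every $V$. The positive flows are exactly the stationary distributions of fixed policies that give every action positive probability. Define
$$G(f)=\max_{\text{flows }d}\ \sum_zd(z)f(z).$$
The optimal average reward is $g^*=G(R)$.

**Lemma 1** *Start any strategy at a given state, and stop it at a stopping time of mean $\ell$. Let $q(z)$ be the expected number of executions of $z$. Then $\sum_zq(z)f(z)\le(\ell+D)G(f)$ for every $f\ge0$.*

**Proof.** Append a fastest route back to the start. Expected arrivals and departures now agree at every state, so the expected counts are a multiple of a flow. The multiple is at most $\ell+D$. ∎

## 3 The Exploration Factor and the Central Path

In [1], a policy with stationary distribution $\mu$ is charged according to its mixing time and $\rho=\min_z\mu(z)$. We use instead the *exploration factor*
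$$\kappa(\mu)=G(1/\mu)\le1/\rho .$$
A rarely sampled pair contributes much to $\kappa$ only if some policy can execute it often. Section 7 shows that $\kappa$ controls the cost of learning. The uniform weights of $\mathrm{PS}(M)$ have $\kappa=NA$. Every positive flow has $\kappa(\mu)\ge NA$, as we see by taking $d=\mu$.

For $c>g^*$ and $V\in\mathbb R^N$, define the slacks and the barrier
$$I_z(V,c)=c-R(z)+V(i)-P_zV,\qquad \Phi_c(V)=\sum_z\ln I_z(V,c).$$
We identify vectors $V$ that differ by a constant. The set $\Omega_c$ on which all slacks are positive is nonempty by linear programming duality. Summing the slacks along fastest routes gives $\mathrm{sp}(V)\le cD$ on $\Omega_c$.

The second derivative of $\Phi_c$ in direction $w$ is $-\sum_z(w(i)-P_zw)^2/I_z^2$. Since $M$ is communicating, this vanishes only for constant $w$. Since the slacks are bounded above, $\Phi_c$ is strongly concave. It therefore has a unique maximizer $V_c$, which is smooth in $c$.

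The equation $\nabla\Phi_c(V_c)=0$ says that
$$\mu_c(z)=\tau_c/I_z(V_c,c)$$
is a flow, where $\tau_c$ is the normalizing constant. For every flow $d$ we then have
$$\tau_c\sum_z d(z)/\mu_c(z)=c-d\cdot R. \tag{1}$$
This is the optimality condition for $\mu_c$ to maximize $d\cdot R+\tau_c\sum_z\ln d(z)$ over flows. Thus the $\mu_c$ form the **central path** of the linear program $\max_d d\cdot R$. Taking $d=\mu_c$ gives $NA\,\tau_c=c-\mu_c\cdot R\ge c-g^*$, and hence
$$\kappa(\mu_c)\le NA\,\frac{c}{c-g^*}. \tag{2}$$

If $R=0$, then $\mu_c$ does not depend on $c$. It is the **analytic center** $\mu^\circ$, the flow maximizing $\sum_z\ln d(z)$, and (2) gives $\kappa(\mu^\circ)=NA$. So every communicating MDP has a fixed policy with exactly the factor of $\mathrm{PS}(M)$. This last fact is an instance of the Kiefer–Wolfowitz equivalence theorem [8], and similar designs are used for episodic exploration in [9, 10].

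The gap between $\kappa$ and $1/\rho$ can be of order $D$. Let $A\ge3$, and arrange $N-1$ states in a balanced binary tree, with two actions leading to the children. All remaining actions lead to a trap, which returns to the root with probability $1/\Delta$ per step, where $\Delta\ge1+\log_2N$. Then $D\le2\Delta$. At least $(N-1)(A-2)$ pairs each cost a stay in the trap. Hence every fixed policy has $1/\rho=\Omega(NAD)$, and any strategy needs $\Omega(mNAD)$ expected steps to simulate $m$ calls to $\mathrm{PS}(M)$.

## 4 The Algorithms

**Greedy Q-Learning:** The parameters are a step size $\alpha\in(0,1]$, a discount factor $\gamma\in(0,1]$ and a number $c_0>\max_zR(z)$. Set $Q_0=0$, and write $V_t(j)=\max_aQ_t(j,a)$. In state $s_t$, execute a pair $z_t$ that attains $V_t(s_t)$, breaking ties in any way. Then update that entry alone:
$$Q_{t+1}(z_t)=Q_t(z_t)+\alpha X_t,\qquad X_t=R(z_t)-c_0+\gamma V_t(s_{t+1})-V_t(s_t). \tag{3}$$

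For $\gamma<1$, adding $c_0/(1-\gamma)$ to every entry turns this into standard Q-learning with optimistic initial value $c_0/(1-\gamma)$. For $\gamma=1$, it is Q-learning with a charge of $c_0$ per step. We call
$$c_t=c_0+(1-\gamma)V_t(1)$$
the *level*. It is the reward per step that the algorithm currently expects from state 1. Since $Q_t\le0$ by induction, we always have $c_t\le c_0$.

**Indirect Algorithm:** The algorithm observes $2T$ steps of one trajectory. If $z$ is executed $k$ times in the first half, its quota is $n(z)=\max\{1,\lceil k/16\rceil\}$. The model $\widehat P_z$ is the empirical distribution of the first $n(z)$ outcomes of $z$ in the second half. Given rewards $r(z)\in[0,1]$ and a discount factor $1-1/H$, the algorithm returns an optimal policy $\widehat\pi$ of this model. If some quota is unmet, it returns any policy.

The task $(r,H)$ need not be related to the $R$ and $\gamma$ used for exploration.

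## 5 Where the Transitions Go

Divide time into blocks of $W$ steps, numbered from 0, and put $h=\alpha W$. Let $c^{(k)}$ be the level at the start of block $k$. Let $\widehat\mu_k(z)$ be the fraction of that block spent executing $z$. Our main result is the following.

**Theorem 1** *Let $M$ be communicating, and let $g^*<c_{\min}\le c_0$. There is a constant $C$, depending only on $M$, $c_0$ and $c_{\min}$, with the following property. Suppose that $1-\gamma\le h\le1/C$, and put $\eta_k=C(\sqrt h+e^{-kh/C})$. For any $K$, with probability at least $1-2N^2AK\,e^{-h^2W/2}$, every $k<K$ with $c^{(0)},\dots,c^{(k)}\ge c_{\min}$ satisfies:*

- *The frequencies are near the central path:* $\ \max_z|\widehat\mu_k(z)-\mu_{c^{(k)}}(z)|\le\eta_k$.
- *The level falls at the rate of the barrier parameter:* $\ |c^{(k+1)}-c^{(k)}+(1-\gamma)h\,\tau_{c^{(k)}}|\le(1-\gamma)h\,\eta_k$.

We pause to draw some consequences. First, for $\gamma$ near 1 and small $\alpha$, standard optimistic Q-learning is a path-following method. In the time scale $\theta=\alpha(1-\gamma)t$, its level approximately obeys $dc/d\theta=-\tau_c\le-(c-g^*)/NA$, and its frequencies move along $\mu_c$. Yet the algorithm never computes a logarithm, a flow or a model.

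Second, by (2), the frequencies it tracks have an exploration factor of at most $2NA$ as long as the level is at least 2. If rewards are ignored, it tracks $\mu^\circ$, whose factor is exactly $NA$.

Third, for $\gamma=1$ the level is constant. Taking $\alpha=T^{-1/2}$ and $W=\lceil T^{3/8}\rceil$, the frequencies over each of the first two stretches of $T$ steps are
$$\mu_{c_0}+O(T^{-1/16}),\quad\text{with probability tending to 1 as }T\to\infty. \tag{4}$$

The constant $C$ is not shown to be polynomial in $N$, $A$ and $D$. The next section gives an explicit bound on a coarser quantity.

The idea of the proof is that greedy choice keeps all entries at a state nearly tied. They must then fall at a common speed, so each action is chosen in inverse proportion to its slack. (For bandits, this is the inverse-gap rule that Abe and Long [11] impose by design.) The resulting motion of $V$ turns out to climb the barrier $\Phi_c$. We follow the ODE method of stochastic approximation [12], but give the estimates directly.

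**Proof of Theorem 1.** All implied constants depend only on $M$, $c_0$ and $c_{\min}$. We take $h$ small in terms of these constants. We may assume $h^2W\ge1$, since otherwise the claim is vacuous. In particular $1/W\le h$ and $\alpha\le h^2$.

*The potential.* For $V\in\Omega_c$, let $\pi$ be the policy with $\pi(a\mid i)\propto1/I_{(i,a)}(V,c)$. Its chain is irreducible. Let $\mu$ be its stationary flow. The *speed*
$$v(i)=\mu(z)I_z$$
does not depend on the action in $z$. At $V=V_c$ we have $\mu=\mu_c$ and $v\equiv\tau_c$. Define
$$\Gamma(V,c)=\Phi_c(V_c)-\Phi_c(V),$$
$$\mathcal K=\{(V,c):c_{\min}\le c\le c_0,\ V\in\Omega_c,\ \Gamma(V,c)\le\Gamma(0,c_0)+1\}.$$
The slacks are bounded above, so on $\mathcal K$ they are also bounded away from zero, and $\mathcal K$ is compact. The functions $\mu$, $v$ and $\Gamma$ are smooth near $\mathcal K$, and $\mu$ and $v$ are bounded away from zero on it.

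The derivative of $\Phi_c$ in direction $-v$ is
$$\mathcal E=\sum_z\frac{P_zv-v(i)}{I_z}=\sum_z\mu(z)\Big(\frac{P_zv}{v(i)}-1\Big)=\sum_{z,j}\mu(z)P_z(j)\,\psi\Big(\frac{v(j)}{v(i)}\Big),$$
where $\psi(x)=x-1-\ln x\ge0$. The logarithms may be inserted because $\mu$ is a flow, a device familiar from Donsker–Varadhan theory [13]. On $\mathcal K$, each $\psi$ term is at least a constant times $(v(j)-v(i))^2$. Since $M$ is communicating, $\mathrm{sp}(v)^2=O(\mathcal E)$.

Using the flow property again, for any $w$,
$$\nabla\Phi_c(V)\cdot w=\sum_z\mu(z)\Big(\frac1{v(i)}-\frac1{v(1)}\Big)(w(i)-P_zw)=O(\mathrm{sp}(v)\,\mathrm{sp}(w)).$$
Strong concavity gives $\mathrm{sp}(V-V_c)=O(\sqrt\Gamma)$, and concavity gives $\Gamma\le\nabla\Phi_c(V)\cdot(V_c-V)$. Combining these bounds, on $\mathcal K$ we have
$$\Gamma=O(\mathcal E),\qquad \mu=\mu_c+O(\sqrt\Gamma),\qquad v=\tau_c+O(\sqrt\Gamma). \tag{5}$$

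*The noise.* Within a block, consider for each $(z,j)$ the martingale with increments $\mathbf 1\{z_t=z\}(\mathbf 1\{s_{t+1}=j\}-P_z(j))$. By the maximal form of Azuma's inequality, it stays within $hW$ of zero except with probability $2e^{-h^2W/2}$. Assume this holds for all $(z,j)$ and all $K$ blocks. The rest of the argument is deterministic.

*One block.* Suppose a block starts with values and level $(V,c)\in\mathcal K$. Rewrite (3) as
$$X_t=R(z_t)-c_t+V_t(s_{t+1})-V_t(s_t)-(1-\gamma)\big(V_t(s_{t+1})-V_t(1)\big).$$
As long as no entry has moved by more than 1, we have $|X_t|\le C_1$ for a constant $C_1$. So if $h\le1/C_1$, no entry moves by more than $C_1h$ during the block. Since $1-\gamma\le h$, it follows that
$$X_t=-I_{z_t}(V,c)+\big(V(s_{t+1})-P_{z_t}V\big)+O(h).$$
Now use the noise bound and $\alpha W=h$. Over any stretch of the block containing $n'$ executions of $z$,
$$\text{the change in }Q(z)\text{ is within }C_2h^2\text{ of }-\alpha n'I_z(V,c), \tag{6}$$
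for a constant $C_2$. In particular no entry, and hence no $V_t(i)$, rises by more than $C_2h^2$ over any stretch.

Call $V_t(i)-Q_t(z)$ the *lag* of $z$, and put $C_3=C_1+C_2$. Suppose also that all lags are at most $C_3h^2$ at the start of the block. A pair executed in the block had lag zero at its last execution. It therefore ends with lag at most $C_1\alpha+C_2h^2\le C_3h^2$. Any other pair ends with lag at most $2C_3h^2$.

Let $\Delta(i)$ be the decrease of $V(i)$ over the block, and let $\widehat\mu$ be the block's frequencies. Applying (6) to the whole block gives
$$\widehat\mu(z)I_z=\Delta(i)/h+O(h). \tag{7}$$
Writing $\widehat\mu(i)=\sum_a\widehat\mu(i,a)$, we conclude that $\widehat\mu(i,a)=\widehat\mu(i)\pi(a\mid i)+O(h)$.

Arrivals at a state and departures from it differ by at most one. With the noise bound, this gives $\widehat\mu(j)=\sum_z\widehat\mu(z)P_z(j)+O(h)$. Thus $\widehat\mu$ solves the stationarity equations of $\pi$ up to $O(h)$. The fundamental matrix of this irreducible chain is bounded on the compact set $\mathcal K$. Hence, using (7) for the second equation,
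$$\widehat\mu=\mu+O(h),\qquad \Delta=hv+O(h^2). \tag{8}$$
For small $h$, it follows that every pair was executed. So the block ends with all lags at most $C_3h^2$.

*All blocks.* The level changes by $-(1-\gamma)\Delta(1)=O(h^2)$ over the block. By (8), Taylor's theorem and (5), the values of $\Gamma$ at successive block starts satisfy
$$\Gamma_{k+1}=\Gamma_k-h\,\mathcal E+O(h^2)\le(1-h/C_4)\Gamma_k+C_5h^2$$
for constants $C_4$ and $C_5$. Initially $(0,c_0)\in\mathcal K$ and all lags are zero. By induction,
$$\Gamma_k\le\Gamma_0e^{-kh/C_4}+C_4C_5h .$$
For small $h$ the right side is at most $\Gamma_0+1$, so the induction continues as long as the level is at least $c_{\min}$. Both claims now follow from (5) and (8). ∎

## 6 Simulating Parallel Sampling

Imagine that the outcomes of each pair are drawn in advance, independently, and revealed as the pair is executed. The first $m$ outcomes of all pairs are then $m$ calls to $\mathrm{PS}(M)$. To simulate these calls, it is enough to execute every pair $m$ times.

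**Theorem 2** *Let $M$ be communicating and $\delta\in(0,1)$. Run greedy Q-learning for $T$ steps with $R=0$, $c_0=\gamma=1$ and $\alpha\le1/(4D\ln(N^2T/\delta))$. With probability at least $1-\delta$, the number of executions of every pair is at least*
$$\frac{3T}{16NAD}-\frac1\alpha .$$

With the largest permitted $\alpha$, therefore, $m$ calls take $O(NADm)+\widetilde O(NAD^2)$ steps. The first term is optimal, by the example in Section 3. The model-based GOSPRL algorithm [14] takes $\widetilde O(NADm+N^2AD^{3/2})$ steps, without knowing $D$. Given $D$ to within a constant factor, Theorem 2 improves the second term when $N\gg\sqrt D$, and the explorer stores only its Q-table.

**Proof.** Put $L=\ln(N^2T/\delta)$, $J_t=-Q_t\ge0$ and $U_t=-V_t$. The update is $J(z)\leftarrow(1-\alpha)J(z)+\alpha(1+U(j))$, where $j$ is the next state. Define the records
$$b_t(y)=\max_{s\le t}U_s(y),\qquad b_t=\max_yb_t(y).$$

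We first show that the records stay close together. Fix $y$, and let $f=4D\ln(1+D_y/D)$, so that $0\le f\le3D$. For $i\ne y$, let $z$ be the first pair on a fastest route from $i$ to $y$. Then $P_zD_y=D_y(i)-1$, and so
$$P_ze^{f/4D}=e^{f(i)/4D}\Big(1-\frac1{D+D_y(i)}\Big)\le e^{(f(i)-2)/4D}.$$
Let $j_k$ be the $k$th outcome of $z$, and put $\xi_k=f(j_k)-f(i)+2$. By Jensen's inequality, $\mathbf E\,e^{\lambda\xi_k/4D}\le1$ for $0\le\lambda\le1$.

After $n$ executions, the $k$th outcome has weight $w_k=\alpha(1-\alpha)^{n-k}$ in $J(z)$. Markov's inequality and a union bound show that, with probability at least $1-\delta$,
$$\sum_{k\le n}w_k\xi_k\le4D\alpha L\le1\qquad\text{for all }y,\ i\ne y\text{ and }n\le T.$$

On this event we claim that $U_t(i)\le b_t(y)+f(i)$ for all $i$ and all $t\le T$. This is clear for $i=y$. Otherwise $f(i)\ge1$, and by induction on $t$,
$$U_t(i)\le J_t(z)\le\sum_kw_k\big(1+b_t(y)+f(j_k)\big)=\sum_kw_k\big(b_t(y)+f(i)-1+\xi_k\big)\le b_t(y)+f(i).$$
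Consequently $b_t\le b_t(y)+3D$ for every $y$.

Next we show that the records grow. We have $U_t(s_{t+1})\ge U_{t+1}(s_{t+1})-\alpha$, because the two values can differ only after a self-loop, which adds exactly $\alpha$ to one entry. Telescoping,
$$\sum_zJ_T(z)=\alpha\sum_{t<T}\big(1+U_t(s_{t+1})-U_t(s_t)\big)\ge\alpha(1-\alpha)T\ge\tfrac34\alpha T .$$
Every entry is at most $1+b_T$. Hence $b_T(i)\ge3\alpha T/(4NA)-4D$ for every $i$.

Finally, the running maximum of $J(z)$ is at least $b_t(i)$ at every time $t$. One execution of $z$ therefore raises it by at most $\alpha(1+b_t-b_t(i))\le4D\alpha$. It starts at zero and ends at or above $b_T(i)$, which gives the bound. ∎

## 7 Learning Without Simulating

Imitating $\mathrm{PS}(M)$ can cost a factor of $D$ in transitions. We conclude by showing that a learner need not pay this factor. In this section, $V^\pi$ and $V^*$ refer to the task $(r,H)$, which is fixed independently of the data.

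**Theorem 3** *Let $M$ be communicating, $H\ge1$, $\delta\in(0,1)$ and $L=\ln(8NAHT/\delta)$. Suppose the indirect algorithm's trajectory, from any start state, is generated in one of two ways:*

- *by a fixed policy whose stationary distribution $\mu$ is positive, with $T$ arbitrary; or*
- *by greedy Q-learning with $\gamma=1$ and $\alpha=T^{-1/2}$, where $\mu=\mu_{c_0}$ and $T$ exceeds a threshold depending on $M$, $c_0$ and $\delta$.*

*Then, with probability at least $1-\delta$, every state $i$ satisfies*
$$V^*(i)-V^{\widehat\pi}(i)\le200H\sqrt{\kappa(\mu)DL/T}.$$

This is a two-factor bound of the kind sought in [1]. A loss of $\epsilon H$ takes $\widetilde O(\kappa(\mu)\cdot D/\epsilon^2)$ steps, and the exploration policy enters only through $\kappa$. The fixed-policy bounds of [1, 15, 16, 17] involve the least stationary probability and a mixing, hitting or cover time. The offline bound of [18] allows uneven coverage, but it assumes independent samples and has a term quadratic in a hitting time.

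For $\mu=\mu^\circ$ the bound is $\widetilde O(NAD/\epsilon^2)$. Taking $H=T$ gives the same rate for average reward: since $\mathrm{sp}(V^*)\le D$, a discounted loss of $\epsilon H$ implies an average loss of at most $\epsilon+D/H$. For $A\ge4$ and $D$ at least a constant times $\log N$, any nonadaptive sampler, including $\mathrm{PS}(M)$, needs $\Omega(NAD/\epsilon^2)$ transitions in the worst case [19]. Thus one memoryless policy, which depends on the transition probabilities but not on the task, matches the worst-case rate of the ideal sampler.

Greedy Q-learning reaches this rate without knowing the transition probabilities, but only beyond our unspecified threshold. We therefore claim no uniform finite-time improvement over algorithms designed for online policy identification [20, 21].

The proof has two parts. The first uses the absorbing-state device of Agarwal, Kakade and Yang [22] and a total-variance argument in the style of [23].

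**Lemma 2** *Suppose each $\widehat P_z$ is built from a fixed number $n(z)\in[1,T]$ of samples, all independent. Put $x=LD\,G(1/n)$. With probability at least $1-\delta/2$, we have $V^*-V^{\widehat\pi}\le24H\sqrt x$ at every state.*

**Proof.** We may assume $x\le1/256$. Let $\widehat V$ be the model's optimal value function, and put $\sigma=\max\{1,\mathrm{sp}(\widehat V)\}\le H$.

For $u\in[0,H]$, let $\widehat V^{i,u}$ be the optimal value function of the model after state $i$ is made absorbing with reward $u/H$. This function is independent of the samples at $i$, is 1-Lipschitz in $u$, and equals $\widehat V$ when $u=\widehat V(i)$. Apply Bernstein's inequality to it for each pair at $i$ and each $u$ in a grid of spacing $1/T$. Rounding $\widehat V(i)$ to the grid shows that, with probability at least $1-\delta/2$, every pair satisfies
$$|(\widehat P_z-P_z)\widehat V|\le\beta(z):=\sqrt{2L\,\mathrm{Var}_z(\widehat V)/n(z)}+6L\sigma/n(z).$$

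Put $U=\max\widehat V-\widehat V\in[0,\sigma]$. The model's Bellman equation and $\widehat V\le H$ give
$$U(i)\le P_zU+1+\beta(z)\quad\text{for every }z. \tag{9}$$
Hence $\mathrm{Var}_z(\widehat V)\le P_z(U^2)-U(i)^2+2\sigma(1+\beta(z))$.

Take any stopped walk as in Lemma 1, and put $B=\sum_zq(z)\beta(z)$ and $w=L(\ell+D)G(1/n)$. Telescoping gives $\sum_zq(z)\mathrm{Var}_z(\widehat V)\le\sigma^2+2\sigma(\ell+B)$. By Lemma 1 and Cauchy–Schwarz,
$$B\le\sqrt{2w(\sigma^2+2\sigma\ell+2\sigma B)}+6\sigma w.$$
Using $2\sqrt{w\sigma B}\le B/2+2w\sigma$, we obtain
$$B\le2\sqrt{2w\sigma(\sigma+2\ell)}+16\sigma w. \tag{10}$$

Suppose that $\sigma>2D$. Take a fastest route from a maximizer of $U$ to a minimizer. Then $\ell\le D$ and $w\le2x$, so (10) gives $B\le\sigma(2\sqrt{8x}+32x)<\sigma/2$. But (9) gives $\sigma\le D+B$, a contradiction. Thus $\sigma\le\min\{H,2D\}$.

Now follow any policy, stopping with probability $1/H$ after each step. Then $\ell=H$, and $q$ is the discounted occupancy. We have $\sigma w\le3xH$, so (10) gives $B\le12H\sqrt x$. Unrolling the Bellman equation bounds $V^*-\widehat V$ by the $B$ of an optimal policy, and bounds $\widehat V-V^{\widehat\pi}$ by the $B$ of $\widehat\pi$. ∎

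The second part shows that $\kappa$ also controls how quickly a fixed policy's counts settle, which is why no mixing time appears.

**Lemma 3** *Under a fixed policy with positive stationary distribution $\mu$ and $\kappa=\kappa(\mu)$, from any start, the number of executions of $z$ in $T$ steps lies in $[T\mu(z)/4,\,4T\mu(z)]$ except with probability $4e^{-T/(24\kappa D)}$.*

**Proof.** Fix states $x\ne y$, and let $S$ be their commute time under the policy. Let $\phi(i)$ be the probability of reaching $y$ before $x$ from $i$, and put $e(z)=\sum_jP_z(j)(\phi(j)-\phi(i))^2$. Let $p$ be the probability that the walk from $y$ reaches $x$ before returning. Since $\mu$ is a flow and $\phi$ is harmonic off $\{x,y\}$,
$$\sum_z\mu(z)e(z)=2\mu(y)p=2/S .$$
The last step is the identity $\mu(y)p=1/S$, which holds for every irreducible chain [24, Ch. 2].

Run a fastest route from $x$ to $y$, with expected counts $q$, and erase its loops. Let $\omega(z,j)$ be the probability that the transition $(z,j)$ is on the remaining path. Then $\omega(z,j)\le q(z)P_z(j)$ and $\sum_j\omega(z,j)\le1$. By Cauchy–Schwarz, used twice, and Lemma 1,
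$$1=\sum_{z,j}\omega(z,j)(\phi(j)-\phi(i))\le\sum_z\sqrt{q(z)e(z)}\le\sqrt{2D\kappa\cdot2/S}.$$
So $S\le4\kappa D$.

Now fix $z$, and consider the chain of pairs, with transition operator $\mathcal P$. Let $u$ be the expected hitting time of $z$, with $u(z)=0$. The mean return time to $z$ is $1/\mu(z)$, so the expected wait for $z$ from its own state is at most $1/\mu(z)-1$. Lemma 1, applied to a single step, gives $1/\mu(z)\le2\kappa D$. Therefore $u\le\Lambda:=6\kappa D$.

We have $\mathcal Pu-u=\mathbf 1_z/\mu(z)-1$. The functions $F_-=1+u/\Lambda$ and $F_+=2-u/\Lambda$ take values in $[1,2]$, and so
$$\frac{\mathcal PF_-}{F_-}\le\exp\Big(\frac{\mathbf 1_z}{\mu(z)\Lambda}-\frac1{2\Lambda}\Big),\qquad \frac{\mathcal PF_+}{F_+}\le\exp\Big(\frac1\Lambda-\frac{\mathbf 1_z}{2\mu(z)\Lambda}\Big).$$
Let $k$ be the number of executions of $z$. The associated supermartingales give
$$\mathbf E\,e^{T/(2\Lambda)-k/(\mu(z)\Lambda)}\le2,\qquad \mathbf E\,e^{k/(2\mu(z)\Lambda)-T/\Lambda}\le2.$$
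Markov's inequality completes the proof. ∎

**Proof of Theorem 3.** Write $\kappa=\kappa(\mu)$. We may assume $T\ge200^2\kappa DL$, since otherwise the claim is trivial. With probability at least $1-\delta/2$, both halves of the trajectory execute every $z$ between $T\mu(z)/4$ and $4T\mu(z)$ times. This follows from Lemma 3 in the first case and from (4) in the second.

On this event $T\mu(z)/64\le n(z)\le\lceil T\mu(z)/4\rceil$. So every quota is met, and $G(1/n)\le64\kappa/T$.

Draw the outcomes for the second half in advance, independently of the first half. Conditionally on the first half, the quotas are fixed, and Lemma 2 applies to the first $n(z)$ of these outcomes at each pair. Whenever the quotas are met, these are exactly the outcomes the algorithm uses. The loss is therefore at most $192H\sqrt{\kappa DL/T}$, with probability at least $1-\delta$. ∎
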